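\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{clm}{Claim}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{alg}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathcal K}
\newcommand{\e}{\mathrm e}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\polylog}{\operatorname{polylog}}

\title{$\ell_1$-regularized least squares with Fourier measurements\\ is as hard as sparse linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Least squares with rows of the discrete Fourier matrix costs one fast Fourier transform. We prove that with an $\ell_1$ term the problem becomes, in the worst case and at high accuracy, equivalent to sparse linear programming with bounded variables. The reductions in both directions lose only polylogarithmic factors. The matrix depends only on the size of the program and on the signal length, and the program is encoded in the measurements. For suitable lengths, the frequencies may be a uniformly random set together with a fixed set of arbitrarily small density. If the data term is also an $\ell_1$ norm, then for suitable lengths a uniformly random set alone is hard with high probability. This includes basis pursuit with spikes and sines. In contrast, the least squares version has a randomized nearly linear time algorithm when the frequencies form polylogarithmically many intervals.
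\end{abstract}

\section{Introduction}
The basic measurement model of compressive sensing records some of the Fourier coefficients of a signal $x\in\R^N$ \cite{CRT}. Let $F_T$ consist of the rows of the unitary discrete Fourier matrix indexed by a set $T$ of frequencies. The signal is estimated from data $b$ by basis pursuit \cite{CDS},
\begin{equation}\label{BP}
\min\ \|x\|_1\quad\text{s.t.}\quad Ax=b, \qquad (BP)
\end{equation}
or by $\ell_1$-regularized least squares,
\begin{equation}\label{BPDN}
\min\ \Phi(x):=\tfrac12\|Ax-b\|^2+\lambda\|x\|_1, \qquad (BPDN)
\end{equation}
with $A=F_T$. When some measurements may be grossly wrong, one uses \cite{Li,YZ}
\begin{equation}\label{L1L1}
\min_{x\in\mathbb C^N}\ \Psi(x):=\|x\|_1+\lambda\|F_Tx-b\|_1 .
\end{equation}
With all frequencies and $\lambda=1$, problem \eqref{L1L1} is the decomposition of a signal into spikes and sines \cite{DH}.

Solvers for \eqref{BPDN} use the structure of $F_T$ to make iterations cheap. The number of iterations then depends on the instance. Proximal quasi-Newton methods try to lower that number by moving part of the Hessian into the proximal step. Karimi and Vavasis \cite{KV} show that for a metric of the form identity minus rank one, the proximal point of the $\ell_1$ norm costs $O(N)$ operations, as does a linear solve in that metric. The Hessian $F_T^*F_T$ is the identity minus a projection, and its shifted systems are solved in $O(N\log N)$ operations. Is the $\ell_1$ term almost free here too? In other words, can \eqref{BPDN} be solved to accuracy $\eps$ in $N\polylog(N/\eps)$ operations for all polynomially bounded data?

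We prove that this is possible exactly when all sparse linear programs with bounded variables can be solved to high accuracy in nearly linear time. Consider such programs whose integer constraint matrix has $s$ binary digits in all.
\begin{enumerate}
\item For every integer $k\ge1$ there are a length $N=O(ks\log^7s)$ and an explicit set $T$ of at most $N/k$ frequencies with the following property. Every nonempty polytope of size $s$ is an affine image of the solution set of \eqref{BPDN}, for a vector $b$ computed in $O(N\log N)$ operations. Errors grow only polynomially. With high probability this persists when random frequencies are added to $T$ at rate at most $1/2$ (Theorem \ref{thm:main}).
\item An approximate version holds for every length beyond $s$ times a polylogarithmic factor, so also for primes and powers of two (Theorem \ref{thm:all}).
\item For \eqref{L1L1} the frequencies need no design. For suitable lengths, an approximate reduction succeeds with high probability for a uniformly random set, at any fixed rate and any fixed $\lambda$ (Theorem \ref{thm:random}).
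\item Fourier BPDN, sparse linear programming, and BPDN with an arbitrary stably computable linear operator have the same running time exponent (Theorem \ref{thm:equiv}).
\item If $T$ is a union of $\beta$ intervals, a randomized algorithm solves \eqref{BPDN} in $N\beta^3$ operations, up to polylogarithmic factors (Theorem \ref{thm:bands}).
\end{enumerate}
The hardness statements are reductions, not unconditional lower bounds. They concern worst-case $b$ and inverse polynomial or finer accuracy. We do not settle \eqref{BPDN} for a uniformly random set with no frequencies added.

Sections \ref{sec:not} and \ref{sec:rel} give notation and earlier work. The reduction is built in Section \ref{sec:red}. Section \ref{sec:ext} treats arbitrary lengths and random sampling, and Section \ref{sec:up} gives the upper bounds. Section \ref{sec:con} concludes.

\section{Notation}\label{sec:not}
Signals are indexed by $\Z_N=\Z/N\Z$. We put $\e(t)=\exp(2\pi\mathrm it)$ and $(Fx)_\xi=N^{-1/2}\sum_ux_u\e(-\xi u/N)$. The spectrum of $x$ is the support of $Fx$. A set $T$ is symmetric if $T=-T$. In \eqref{BP} and \eqref{BPDN} the signal is real and $T$ is symmetric, so $P_T=F_T^*F_T$ is a real orthogonal projection. The Euclidean norm is $\|\cdot\|$, the negative part of $x$ is $x_-=\max(-x,0)$, and $\one$ is the vector of ones. An $\eta$-minimizer has objective value within $\eta$ of the minimum. We count real arithmetic operations and comparisons, with roots of unity available. Constants in $O(\cdot)$ are absolute.

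A \emph{system} is a pair $(B,c)$, where $B\in\Z^{m\times n}$ has no zero row or column and $c\in\R^m$. Its polytope is
\[
\K=\{v\in[-1,1]^n:\ Bv\le c\}.
\]
Its \emph{size} is the total number of binary digits of the nonzero entries of $B$. We let $s\ge3$ be an upper bound on the size, and $M$ the largest $\ell_1$ norm of a row of $B$. We may assume $\|c\|_\infty\le M$. For $0<\eps<1$, a point $v\in[-1,1]^n$ is \emph{$\eps$-feasible} if $Bv\le c+\eps\one$. Projection onto $[-1,1]^n$ is denoted by $\clip$.

To \emph{solve} a system is to return an $\eps$-feasible point or to declare correctly that $\K=\emptyset$. A linear cost is minimized by bisection on one more row. Since $\eps$-feasibility can be tested, a reduction only has to produce an $\eps$-feasible point when $\K\ne\emptyset$.

\section{Related Work}\label{sec:rel}
FISTA \cite{BT} has error $O(1/k^2)$ after $k$ iterations. Rates of order $1/k^3$ over the $\ell_1$ ball were obtained recently \cite{Ou,MBGM}. These bounds are polynomial in $1/\eps$. The lower bounds that match them hide the objective behind an oracle, so they do not apply to a known Fourier matrix. Fast proximal steps are available for rank-one modifications of a diagonal matrix \cite{BF,KV}. Bound-constrained problems with a Laplacian Hessian \cite{CPW} and linear programs of polylogarithmic treewidth \cite{DLY,DGLSY} can be solved in nearly linear time. The same is true of sparse recovery from Fourier data under the restricted isometry property \cite{NT,RV}. Kelner et al.\ \cite{KLLST} study recovery when an adversary adds measurements. In these recovery results the data come from a sparse or nearly sparse signal.

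General linear programs are solved in about the current matrix multiplication time \cite{CLS}. We know of no subquadratic high-accuracy algorithm even for sparse linear equations; see \cite{PV}. Tillmann \cite{Ti} showed that basis pursuit with an unrestricted matrix is equivalent to linear programming. Reductions of nearly linear size are known from linear equations to structured linear equations \cite{KZ}, and from linear programs to local marginal polytopes \cite{PW} and two-commodity flow \cite{DKZ}. The last of these builds on Itai \cite{It}. Lemma \ref{lem:tern} is the usual first step of such reductions.

The closest result is the theorem of De Loera and Onn \cite{DO} that every rational polytope is a three-way transportation polytope with prescribed line sums. Line sums are equivalent to Fourier coefficients on coordinate planes, so this is a universality theorem for one three-dimensional sampling pattern. Their table has at least quadratically many cells. A fast solver for such tables would therefore not give a subquadratic algorithm for linear programs. We also use lines of a grid. To keep the size nearly linear we let the dimension grow, route as in a Bene\v s network \cite{Be}, and give each direction its own carrier frequency. Choosing $b$ from a dual certificate, as in \eqref{ident}, is the device of Lorenz's test generator \cite{Lo}.

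\section{The Reduction}\label{sec:red}
We pass from a system to equations with at most three terms, then to sums over the lines of a grid, and finally to a signal with prescribed spectrum. An \emph{$\eta$-solution} of a family of equations and interval constraints violates each of them by at most $\eta$.

\subsection{Short equations}
\begin{lem}\label{lem:tern}
In $O(s)$ operations one can construct at most $4s$ variables, each with an interval contained in $[-M,M]$, and at most $4s$ equations, with the following properties. Each equation sets a signed sum of two or three variables to zero, with repetitions allowed. Each variable occurs at most four times. The first $n$ coordinates of the solutions form exactly the set $\K$. The first $n$ coordinates of an $\eta$-solution are $O(sM\eta)$-feasible after clipping.
\end{lem}
\begin{proof}
Give $v_j$ the interval $[-1,1]$. Make a chain of equal copies of $v_j$, one for each nonzero entry of column $j$. For an entry $B_{ij}$, set $y_0$ equal to its copy and put $y_{t+1}=y_t+y_t$, up to the leading digit of $|B_{ij}|$. Form $(Bv)_i$ by partial sums, adding one term $\pm y_t$ for each nonzero digit. The last partial sum gets the interval $[-M,c_i]$, and the other new variables get $[-M,M]$. A variable $y_t$ occurs once in its definition, at most twice in the next doubling, and at most once in a sum. All other variables occur at most three times.

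In an $\eta$-solution, $y_0$ is within $O(s\eta)$ of $\clip(v)_j$. Hence $y_t$ is within $O(2^ts\eta)$ of $2^t\clip(v)_j$. Summing over a row gives an error $O(sM\eta)$.
\end{proof}

\subsection{Routing along lines}
Let $p_1=5,p_2=7,\dots$ be the primes from $5$ on, and let $n_i=p_i-1\ge2i+2$. Let $L\ge4$ be the least integer with $n_4\cdots n_L\ge4s$. Put
\[
d=L+3,\qquad P=p_1\cdots p_d .
\]
Chebyshev's estimate and Bertrand's postulate give $p_d=O(\log s)$. Since $\prod_{i\le L}p_i/n_i\le p_L$, we have
\begin{equation}\label{Psize}
s\le P=O(s\log^5s).
\end{equation}
Write $[n]=\{1,\dots,n\}$, and consider the grid $[n_1]\times\dots\times[n_d]$. A \emph{line of direction $i$} is obtained by fixing all coordinates but the $i$th. A \emph{line system} has one variable $f_\ell$ for every line, and constraints
\begin{equation}\label{lines}
f_\ell\in I_\ell\ \text{ for every line }\ell,\qquad \sum_{\ell\ni a}f_\ell\in I_a\ \text{ for every point }a,
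\end{equation}
where $I_\ell$ and $I_a$ are closed intervals. Only these intervals will depend on $(B,c)$. The following fact is classical \cite{Be}.

\begin{clm}\label{clm:benes}
A permutation of $[n_1]\times\dots\times[n_L]$ is a product of $2L-1$ permutations, each of which alters only one prescribed coordinate. The factors can be found in $O(LP\log P)$ operations.
\end{clm}
\begin{proof}
Write the set as $[n_1]\times Y$. For each pair $(a,y)\mapsto(a',y')$, draw an edge from $y$ to $y'$ between two copies of $Y$. This bipartite multigraph is $n_1$-regular. It has a proper edge coloring with $n_1$ colors, computable in $O(P\log P)$ operations \cite{COS}. If the edge has color $h$, use the three moves $(a,y)\mapsto(h,y)\mapsto(h,y')\mapsto(a',y')$. Each move defines a permutation. Factor the middle one recursively in all slices $\{h\}\times Y$ at once.
\end{proof}

\begin{lem}\label{lem:route}
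In $O(dP\log P)$ operations one can construct a line system with $I_\ell\subseteq[-M,M]$ and $I_a\subseteq[-dM,dM]$, and a distinguished line for each variable of Lemma \ref{lem:tern}, as follows. Every solution in Lemma \ref{lem:tern} extends to a solution of \eqref{lines}. Every $\eta$-solution of \eqref{lines} restricts to an $O(d^2\eta)$-solution in Lemma \ref{lem:tern}.
\end{lem}
\begin{proof}
Call the first $L$ coordinates of a point its \emph{address} and the next coordinate its \emph{tag}. For $0\le t\le4L+1$, \emph{layer $t$} consists of the points whose last two coordinates are
\[
(1+\lceil t/2\rceil,\ 1+\lfloor t/2\rfloor).
\]
These values are at most $2L+2$, so they fit in the grid. Two points in consecutive layers with the same address and tag lie on a line, which we call a \emph{connector}. A connector meets no third layer. Fix two tags $\tau,\tau'>n_L$; they exist because $n_{L+1}\ge n_L+2$.

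Label the variables by distinct elements $h$ of $[n_4]\times\dots\times[n_L]$, and label the equations in the same way. Variable $h$ gets the line in layer $0$ with tag $\tau$ and addresses $(\cdot,1,1,h)$. This line has four points. Each occurrence of the variable is a \emph{packet}, which starts at its own point of the line. The terms of equation $h$ get distinct destination addresses among
\[
(2,1,1,h),\qquad(1,2,1,h),\qquad(1,1,2,h).
\]
Extend the map from starts to destinations to a permutation of all addresses. Let $\pi_1,\dots,\pi_{2L-1}$ be its factors from Claim \ref{clm:benes}, in order of application, and let $i(j)$ be the coordinate that $\pi_j$ alters.

A packet passes from each layer to the next along a connector. Within a layer it changes at most one coordinate, by moving along a line:
\begin{itemize}
\item In layer $1$ it either keeps the tag $\tau$ or changes it to $\tau'$.
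\item In layer $2j$, for $1\le j\le 2L-1$, it copies address coordinate $i(j)$ into its tag.
\item In layer $2j+1$ it applies $\pi_j$ to its address.
\item In layer $4L$ it resets its tag to $\tau$.
\item In layer $4L+1$ it moves from its destination to address $(1,1,1,h)$, the \emph{hub} of its equation.
\end{itemize}
A line is \emph{used} if it belongs to a variable or a packet moves along it. A \emph{junction} is a starting point, or a point at which a packet changes lines.

We claim that each junction lies on exactly two used lines. In each of the layers $1,\dots,4L$ all moves have the same direction, and distinct packets enter on distinct lines of that direction. For tag moves this holds because the addresses are distinct. In layer $2j+1$ it holds because the tag and the coordinates other than $i(j)$ determine the entering address. The entry and exit points of a packet lie on its own line, so no line or connector used by another packet passes through them. This proves the claim in these layers. In layer $0$ the lines of the variables are disjoint. In the last layer the lines of one equation meet only at the hub, and they miss the lines of all other equations. This proves the claim, and it shows that the used lines through a hub are the final lines of its packets.

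Put $I_a=\{0\}$ at junctions and hubs, and $I_a=[-dM,dM]$ at all other points. The line of a variable gets the interval of that variable. Other used lines get $[-M,M]$, and unused lines get $\{0\}$. The value carried by a packet now changes sign at every junction. The optional move in layer $1$ adds exactly one junction, because a move takes place in layer $2$ in either case. Choose this option so that each packet arrives with the sign it has in its equation. The hub constraints are then the equations of Lemma \ref{lem:tern}.

In an $\eta$-solution, the used lines through a junction or hub have a sum of modulus at most $d\eta$. A packet meets $O(d)$ junctions, which gives the error bound.
\end{proof}

\subsection{Signals with prescribed spectrum}
Let $q>p_d$ be a prime. Define a symmetric subset of $\Z_{qP}$ by
\begin{equation}\label{U}
U=\bigcup_{i=1}^d\{\xi:\ \xi\equiv0\ (\mathrm{mod}\ p_i),\ \ \xi\equiv\pm i\ (\mathrm{mod}\ q)\}.
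\end{equation}
Then $0\notin U$ and $|U|\le dP$. Let $V$ be the space of real signals with spectrum in $U$.

\begin{lem}\label{lem:box}
In $O(qP\log (qP))$ operations one can construct intervals $[\underline w_g,\overline w_g]\subseteq[-dM,dM]$ for $g\in\Z_{qP}$, and positions $g_1,\dots,g_n$, such that:
\begin{enumerate}
\item The map $w\mapsto(w_{g_1},\dots,w_{g_n})$ takes $\{w\in V:\underline w\le w\le\overline w\}$ onto $\K$.
\item If $w\in V$ violates these bounds by at most $\eta$, then $\clip(w_{g_1},\dots,w_{g_n})$ is $O(s^2M\eta)$-feasible.
\end{enumerate}
\end{lem}
\begin{proof}
Identify $g$ with $(a,\nu)$, where $a_i=g\bmod p_i$ and $\nu=g\bmod q$. The grid consists of those $a$ that have no zero coordinate. A character is independent of $a_i$ exactly when $p_i$ divides its frequency. By the Chinese remainder theorem, $V$ is the set of all
\begin{equation}\label{Vform}
w(a,\nu)=\sum_{i=1}^d\Big(f_i(a)\cos\frac{2\pi\theta_i\nu}q+h_i(a)\sin\frac{2\pi\theta_i\nu}q\Big),
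\end{equation}
where $f_i,h_i$ are real functions independent of $a_i$, and $\theta_i=iP^{-1}\bmod q$. The $2d$ residues $\pm\theta_i$ are distinct and nonzero, because $q>2d$.

We assign the intervals as follows.
\begin{itemize}
\item If $a$ has at least two zero coordinates, $(a,\nu)$ gets $\{0\}$ for every $\nu$.
\item If $a_i$ is the only zero coordinate, the other coordinates specify a line $\ell$ of direction $i$. Then $(a,0)$ is the \emph{terminal} of $\ell$, and it gets $I_\ell$.
\item If $a$ has no zero coordinate, $(a,0)$ gets $I_a$.
\item Every other position gets $[-dM,dM]$.
\end{itemize}
Let $g_j$ be the terminal of the line of $v_j$.

Given a solution of \eqref{lines}, put $h_i=0$. Put $f_i(a)=0$ if $a_j=0$ for some $j\ne i$. Otherwise let $f_i(a)$ be the value of the line of direction $i$ specified by $a$. Then \eqref{Vform} satisfies all bounds, and its value at the terminal of $\ell$ is $f_\ell$.

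Conversely, let $w\in V$ violate the bounds by at most $\eta$. If $a$ has two zero coordinates, orthogonality in $\nu$ gives $|f_i(a)|\le2\eta$ for every $i$. Since $a_i$ can be set to zero without changing $f_i(a)$, the same bound holds whenever $a_j=0$ for some $j\ne i$. For a line $\ell$ of direction $i$, let $f_\ell$ be the value of $f_i$ on $\ell$. At the terminal of $\ell$, the signal $w$ is within $2(d-1)\eta$ of $f_\ell$. At a grid point, $w(a,0)=\sum_{\ell\ni a}f_\ell$. So $f$ is a $2d\eta$-solution of \eqref{lines}. Lemmas \ref{lem:tern} and \ref{lem:route} give the error $O(sd^3M\eta)=O(s^2M\eta)$. For $\eta=0$ they give a point of $\K$.
\end{proof}

In the rest of this section $q$ is the first prime after $p_d$. Put
\[
N_0=2qP=O(s\log^6s),\qquad \chi_\xi(u)=\e(\xi u/N_0),\qquad D=\sqrt{N_0}\,dM .
\]
Let $U_0=\{2\xi+qP:\xi\in U\}\subset\Z_{N_0}$, and let $T_0$ be its complement. The set $T_0$ is symmetric. It contains $0$, because $U_0$ consists of odd numbers. The real null space of $F_{T_0}$ consists of the signals $(-1)^uw_g$ with $w\in V$, where $g=u\bmod qP$. Define
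\begin{equation}\label{z}
z_u=-\underline w_g\ \text{ for even }u,\qquad z_u=\overline w_g\ \text{ for odd }u .
\end{equation}
Each $g$ comes from one even and one odd $u$. Hence $z_u+(-1)^uw_g\ge0$ for all $u$ if and only if $\underline w\le w\le\overline w$.

\begin{dfn}
Let $T$ be symmetric with $0\in T$, let $z$ be a real signal, and let $\pi$ be an affine map into $\R^n$. The \emph{defect} of a signal $x$ is
\[
\delta(x)=\|x_-\|_1+\|F_T(x-z)\| .
\]
The triple $(T,z,\pi)$ \emph{represents} the system with constant $\Lambda$ if $\pi$ maps $\{x:\delta(x)=0\}$ onto $\K$, and $B\clip(\pi x)\le c+\Lambda\delta(x)\one$ for every $x$.
\end{dfn}

Let $(\pi x)_j$ be the value of $x-z$ at the even position above $g_j$. Projecting $x-z$ onto the null space changes each entry by at most $\delta(x)$. Lemma \ref{lem:box} therefore shows that $(T_0,z,\pi)$ represents the system with a constant $\Lambda=O(s^2M)$, which we take to be at least $1$. Moreover, a signal of defect zero satisfies
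\begin{equation}\label{coef}
x-z=\sum_{\xi\in U_0}\hat w_\xi\chi_\xi,\qquad\sum_\xi|\hat w_\xi|\le\|x-z\|\le D .
\end{equation}

\subsection{Undersampling and additional frequencies}
The set $T_0$ is dense, and adding frequencies to it could destroy the representation. We remove both drawbacks. Let $r$ be the first prime above $\max(q,7\ln N_0)$, let $k\ge1$ be an integer, and put $N=krN_0$. Divide the multiples of $k$ in $\Z_N$ into \emph{blocks}
\[
\mathcal B_\xi=\{k(r\xi+N_0\theta):\theta\in\Z_r\}\quad(\xi\in\Z_{N_0}),\qquad\text{and put}\quad T_*=\bigcup_{\xi\in T_0}\mathcal B_\xi .
\]
The characters in $\mathcal B_\xi$ are the functions $\chi_\xi(u)\e(\theta u/r)$. A set $T\subseteq\Z_N$ is \emph{admissible} if it is symmetric, contains $T_*$, and contains no other block entirely.

\begin{lem}\label{lem:pad}
Let $Z_u=z_{u\bmod N_0}$ if $r\mid u$, and $Z_u=D$ otherwise. For $X\in\R^N$ and $j\in\Z_{N_0}$, let $\bar X_j$ be the average of $X_u$ over the $k$ positions with $r\mid u$ and $u\equiv j\pmod{N_0}$. For every admissible $T$, the triple $(T,Z,X\mapsto\pi\bar X)$ represents the system with constant $\Lambda$.
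\end{lem}
\begin{proof}
Multiply each $\chi_\xi$ by the indicator of $\{u:r\mid u\}$. The resulting functions are orthogonal, have norm $\sqrt{kN_0}$, and have spectrum in $\mathcal B_\xi$. Bessel's inequality gives
\[
\|F_{T_0}(\bar X-z)\|\le k^{-1/2}\|F_T(X-Z)\| .
\]
Also $\|\bar X_-\|_1\le\|X_-\|_1$. So the defect of $\bar X$ is at most that of $X$.

Conversely, let $x$ have defect zero and use \eqref{coef}. For each $\xi\in U_0$, choose $\theta(\xi)$ so that the corresponding frequency of $\mathcal B_\xi$ is outside $T$. Put
\[
W_u=\re\sum_{\xi\in U_0}\hat w_\xi\,\chi_\xi(u)\,\e(\theta(\xi)u/r).
\]
Since $T$ is symmetric, $F_TW=0$. We have $W=x-z$ on the multiples of $r$, and $|W|\le D$ everywhere. Thus $X=Z+W$ has defect zero and $\bar X=x$.
\end{proof}

The construction is summarized below.

\begin{alg}\label{alg}
Input: a system of size at most $s$, an admissible set $T$, and $\lambda>0$.
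\begin{enumerate}
\item Form the short equations of Lemma \ref{lem:tern} and route them by Lemma \ref{lem:route}.
\item Form the bounds of Lemma \ref{lem:box}, the signal $z$ of \eqref{z}, and the signal $Z$ of Lemma \ref{lem:pad}.
\item Call a solver for \eqref{BPDN} with $A=F_T$ and $b=F_T(Z+\lambda\one)$. Let $X$ be its answer.
\item Return $\clip(\pi\bar X)$.
\end{enumerate}
\end{alg}

\begin{thm}\label{thm:main}
Let $s\ge3$ and $k\ge1$. The length $N=O(ks\log^7s)$ and the set $T_*$ depend only on $s$ and $k$, and $|T_*|\le N/k$. Let $T$ be admissible and $\lambda>0$, and consider a system of size at most $s$ with $\K\neq\emptyset$.
\begin{enumerate}
\item Apart from the call to the solver, Algorithm \ref{alg} takes $O(N\log N)$ operations.
\item The affine map $X\mapsto\pi\bar X$ takes the minimizers of \eqref{BPDN} onto $\K$. The same holds for \eqref{BP} with $b=F_TZ$.
\item If $X$ is an $\eta$-minimizer of \eqref{BPDN} with $\eta=\frac18\min(1,\lambda)(\eps/\Lambda)^2$, where $\Lambda=O(s^2M)$, then the output is $\eps$-feasible.
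\end{enumerate}
The set $T_*$ is admissible. If $R$ contains each frequency independently with probability $\alpha\le1/2$, then $T_*\cup R\cup(-R)$ is admissible with probability at least $1-1/s$.
\end{thm}
\begin{proof}
The operation count follows from Lemma \ref{lem:box} and one fast Fourier transform. Since $0\in T$, we have $P_T\one=\one$. Expanding the square and using $\|X\|_1=\one^tX+2\|X_-\|_1$ gives
\begin{equation}\label{ident}
\Phi(X)=\tfrac12\|F_T(X-Z)\|^2+2\lambda\|X_-\|_1+\lambda\one^tZ+\tfrac12\lambda^2N .
\end{equation}
Signals of defect zero exist by Lemma \ref{lem:pad}, so they are exactly the minimizers. An $\eta$-minimizer has defect at most $\sqrt{2\eta}+\eta/(2\lambda)\le\eps/\Lambda$. On the feasible set of \eqref{BP} we have $\|X\|_1=\one^tZ+2\|X_-\|_1$, so the minimizers are again the signals of defect zero.

For $\xi\in U_0$ we have $\xi\ne-\xi$, because $0\notin U$. Thus $\mathcal B_\xi$ and $-\mathcal B_\xi$ are disjoint. The elements of $\mathcal B_\xi$ therefore belong to $R\cup(-R)$ independently, each with probability at most $3/4$. Some such block is covered with probability at most $N_0(3/4)^r\le1/N_0\le1/s$.
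\end{proof}

Karimi and Vavasis \cite{KV} observe that $\operatorname{cond}(A)$ influences some solvers, and they suggest continuation in $\lambda$. The matrices above have orthonormal rows. Also $\|A^*b\|_\infty\le\lambda+\|Z\|$, so a large $\lambda$ is within a factor close to one of the value at which continuation starts. Neither feature makes the problem easy.

The matrices can also be good sensing matrices. Take $k\ge2$ and $\alpha=1/k$. With high probability the rescaled matrix $F_R$ has the restricted isometry property up to a sparsity of order $N/(k\log^4N)$ \cite{RV}. Signals that sparse are then the unique solutions of \eqref{BP} for their own data, and CoSaMP \cite{NT} finds them from the rows in $R$ in nearly linear time. The hard instances have minimizers with at most $|T|=O(N/k)$ nonzeros, namely the vertices of the solution set. So for one and the same matrix, a factor $O(\log^4N)$ in sparsity separates nearly linear time from general linear programming.

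\begin{cor}\label{cor:prox}
Solving a system of size at most $s$ reduces, in $O(N_0\log N_0)$ operations, to either of the following tasks on $\Z_{N_0}$, with accuracy $(\eps/(sM))^{O(1)}$ in objective value:
\begin{enumerate}
\item Problem \eqref{BPDN}, where $A$ is cyclic convolution with a filter that depends only on $s$ and has $O(\log^3s)$ nonzero entries.
\item One proximal step for $\|\cdot\|_1$ in a positive definite circulant metric with two distinct eigenvalues and condition number $(sM/\eps)^{O(1)}$.
\end{enumerate}
\end{cor}
\begin{proof}
Use \eqref{ident} for $(T_0,z)$ with $\lambda=1$, and take $\eta$ from Theorem \ref{thm:main}. For the first task take $A=P_{T_0}$ and $b=P_{T_0}(z+\one)$, which leaves $\Phi$ unchanged. For each $i$, the set $U_0$ has two cosets of a subgroup of index $2qp_i$, and these cosets partition $U_0$. So the filter has at most $2q\sum_ip_i=O(\log^3s)$ nonzero entries.

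For the second task take $H=I-(1-\mu)(I-P_{T_0})$ with $\mu=\eta/D^2$. Then
\[
\tfrac12(x-z-\one)^tH(x-z-\one)+\|x\|_1=\Phi(x)+\tfrac\mu2\|(I-P_{T_0})(x-z)\|^2 .
\]
By \eqref{coef}, the last term is at most $\eta/2$ at a signal of defect zero. Hence an $(\eta/2)$-minimizer of the left side is an $\eta$-minimizer of $\Phi$.
\end{proof}

\section{Arbitrary Lengths and Random Sampling}\label{sec:ext}
\subsection{Arbitrary lengths}
The exact reduction uses lengths with many prime factors. A smooth window carries it approximately to all sufficiently large lengths.

\begin{thm}\label{thm:all}
There is a constant $C$ with the following property. For all $s\ge3$ and all $N$ there is an explicit symmetric set $T\subseteq\Z_N$, depending only on $s$ and $N$, such that solving any system of size at most $s$ with
\[
N\ge Cs\log^6s\,\log(NM/\eps)
\]
reduces to finding an $(\eps/(NM))^C$-minimizer of \eqref{BPDN} with $A=F_T$, $\lambda=1$ and $\|b\|\le(NM)^C$. The reduction takes $O(N\log(NM/\eps))$ operations.
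\end{thm}
\begin{proof}
We may assume $\K\ne\emptyset$. In this proof $\lesssim$ hides factors $(NM)^{O(1)}$, and distances between frequencies are measured in $\R/\Z$. Let $T$ consist of those $j$ for which $j/N$ has distance at least $1/(2N_0)$ from $U_0/N_0$. Then $0\in T$. For $j\notin T$, the point $j/N$ has distance at least $1/(2N_0)$ from $T_0/N_0$.

Let $\phi$ be the $h$-fold convolution of the uniform distribution on $\{0,\dots,2N_0-1\}$, where $2hN_0\le N$. Put $\vartheta=2^{-h}$. Then $\phi\ge0$ and $1/N\le\|\phi\|^2\le1$. The transform $\hat\phi(\omega)=\sum_u\phi_u\e(-\omega u)$ satisfies
\begin{equation}\label{window}
|\hat\phi(\omega)|=\Big|\frac{\sin2\pi N_0\omega}{2N_0\sin\pi\omega}\Big|^h\le\vartheta\qquad\text{if }\operatorname{dist}(\omega,\Z)\ge\frac1{2N_0}.
\end{equation}
Extend signals on $\Z_{N_0}$ periodically to $\{0,\dots,N-1\}$. Put $Z=\phi z$, with the product taken entrywise, and $b=F_T(Z+\one)$.

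If $x$ has defect zero for $(T_0,z)$, then $\phi x\ge0$. By \eqref{coef} and \eqref{window}, $\|F_T(\phi x-Z)\|\le\vartheta D$. By \eqref{ident}, an $\eta$-minimizer $X$ with $\eta\le1$ therefore has defect $\delta\lesssim\sqrt\eta+\vartheta$ for $(T,Z)$. Since $0\in T$,
\[
\|X\|_1=\one^tX+2\|X_-\|_1\le\|Z\|_1+(\sqrt N+2)\delta\lesssim1 .
\]

Fold $X$ back to $\Z_{N_0}$ by
\[
(EX)_j=\frac{N_0}{\|\phi\|^2}\sum_{u\equiv j\ (N_0)}\phi_uX_u .
\]
The map $E$ has nonnegative entries, so $\|(EX)_-\|_1\lesssim\delta$. For $\xi\in T_0$, the part of $\phi\chi_\xi$ with spectrum outside $T$ has norm at most $\vartheta$, by \eqref{window}. Hence
\[
|\langle X-Z,\phi\chi_\xi\rangle|\le\delta+\vartheta\|X-Z\|,
\]
and $\|F_{T_0}(EX-EZ)\|\lesssim\delta+\vartheta$.

The transform of $\phi^2$ at a nonzero point $j/N_0$ is $\int_0^1\hat\phi(\omega)\hat\phi(j/N_0-\omega)\,d\omega$. At every $\omega$, one factor has modulus at most $\vartheta$ and the other at most $1$. So the sum of $\phi^2$ over any residue class is within $\vartheta$ of $\|\phi\|^2/N_0$. This gives $\|EZ-z\|\lesssim\vartheta$.

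Altogether, $EX$ has defect $\lesssim\sqrt\eta+\vartheta$ for $(T_0,z)$. It is at most $\eps/\Lambda$ for a suitable $h=O(\log(NM/\eps))$ and $\eta=(\eps/(NM))^C$. Then $\clip(\pi EX)$ is $\eps$-feasible. The window is computed with $h$ running sums.
\end{proof}

\subsection{Uniformly random frequencies}
In problem \eqref{L1L1}, a large outlier makes the cost of a measurement nearly linear. If these linear terms cancel, the measurements concerned are in effect switched off. The data can thus select the required frequencies from a random set.

\begin{thm}\label{thm:random}
Let $s\ge3$, $0<\alpha\le1$ and $\lambda>0$, and put $\kappa=(\lambda+1/\lambda)(\ln s)/\alpha$. There is a length $N=O(\kappa^7s\log^5s)$ with the following property. Let $T$ contain each frequency of $\Z_N$ independently with probability $\alpha$. With probability at least $1-1/N$ over $T$ and the random signs drawn by the reduction, solving any system of size at most $s$ reduces to finding an $\eps/(NM)^{O(1)}$-minimizer of \eqref{L1L1}. The reduction takes $O(N\log N)$ operations, and $\|b\|\le(NM/\eps)^{O(1)}$.
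\end{thm}
\begin{proof}
Let $C$ be a large constant. Choose primes $k\in[C\kappa^2,2C\kappa^2]$ and $q\in[C\kappa^3k,2C\kappa^3k]$. Both exceed $p_d$. Apply Lemma \ref{lem:box} with this $q$, and put $N_0=2qP$ and $N=kN_0$. Then $\ln N=O(\kappa+\ln C)$.

Write positions as $(u,j)\in\Z_{N_0}\times\Z_k$. Write frequencies as $(\xi,\theta)$, with characters $\chi_\xi(u)\e(\theta j/k)$. Let $T_\xi=\{\theta:(\xi,\theta)\in T\}$. We view $w\in V$ as a signal on $\Z_{N_0}$ through $g=u\bmod qP$. These are exactly the real signals with spectrum in $2U$.

\emph{The certificate.} By Rudin's theorem \cite{Ru} there are explicit signs $\rho_g$ with $|\sum_{0\le g<qP}\rho_g\e(g\omega)|\le5\sqrt{qP}$ for all $\omega$. Put $\sigma_u=(-1)^u\rho_g$. Its unitary transform $\hat\sigma$ vanishes at even frequencies, so on $2U$, and $|\hat\sigma|\le5\sqrt2<8$.

By Chernoff's bound, all sets $T_\xi$ have at least $\alpha k/2\ge2$ elements, except with probability $N_0\exp(-\alpha k/8)$. Condition on sizes with this property. Define a vector $\zeta$ on $T$ as follows. For $\xi\notin2U$ put
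\[
\zeta(\xi,\theta)=\sqrt k\,\hat\sigma_\xi/|T_\xi| .
\]
For $\xi\in2U$, let $\zeta(\xi,\cdot)$ run through the $|T_\xi|$th roots of unity, multiplied by $\lambda$ and by an independent random sign attached to $\xi$. If $C\ge1024$, then
\begin{equation}\label{zeta}
|\zeta(\xi,\theta)|=\lambda\ \ (\xi\in2U),\qquad|\zeta(\xi,\theta)|\le\frac{16}{\alpha\sqrt k}\le\frac\lambda2\ \ (\xi\notin2U).
\end{equation}
Let $y=F_T^*\zeta$. For every $\xi$ we have $\sum_\theta\zeta(\xi,\theta)=\sqrt k\,\hat\sigma_\xi$. Hence $y(u,0)=\sigma_u$.

Now let $j\ne0$. The contribution to $y(u,j)$ from $\xi\notin2U$ is
\[
\sum_{\xi\notin2U}\frac{\hat\sigma_\xi\chi_\xi(u)}{\sqrt{N_0}}\cdot\frac1{|T_\xi|}\sum_{\theta\in T_\xi}\e(\theta j/k).
\]
The sets $T_\xi$ are independent uniform samples without replacement, and $\e(\theta j/k)$ has mean zero over $\Z_k$. The moment generating function of such a sample sum is at most that for sampling with replacement \cite[Theorem 4]{Ho}. The real and imaginary parts are therefore subgaussian with variance parameter
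\[
\sum_\xi\frac{|\hat\sigma_\xi|^2}{N_0|T_\xi|}\le\frac2{\alpha k}.
\]
Given $T$, the contribution from $\xi\in2U$ is a sum of $|U|$ terms with independent random signs. Each term has modulus at most $\lambda\sqrt{k/N_0}$, so the variance parameter is at most $\lambda^2kd/(2q)$. Both parameters are $O(1/(C\kappa))$, and $\alpha k\ge C\kappa$. For large $C$, a union bound shows that with overall probability at least $1-1/N$ we have \eqref{zeta} and
\begin{equation}\label{cert}
y(u,0)=\sigma_u,\qquad|y(u,j)|\le\tfrac12\quad(j\ne0).
\end{equation}
This event does not depend on the system. We assume it from now on, and we assume $\K\neq\emptyset$.

\emph{The data.} Put $Z(u,0)=-\underline w_g$ if $\sigma_u=1$, and $Z(u,0)=-\overline w_g$ if $\sigma_u=-1$. Both signs occur for each $g$. Put $Z(u,j)=0$ for $j\ne0$. Let $\zeta'$ equal $\zeta$ for $\xi\in2U$ and zero otherwise. Given $0<\eta<1$, set
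\[
G=(2/\lambda+1/\eta)N_0d^2M^2,\qquad b=F_TZ+G\zeta' .
\]
With $\Delta=b-F_Tx$, we have
\begin{equation}\label{gap}
\Psi(x)-\re(\zeta^*b)=\sum_{(u,j)}\big(|x|-\re(\bar yx)\big)+\sum_{(\xi,\theta)\in T}\big(\lambda|\Delta|-\re(\bar\zeta\Delta)\big).
\end{equation}
All terms are nonnegative, by \eqref{zeta} and \eqref{cert}.

Take $w\in V$ with $\underline w\le w\le\overline w$. Let $W$ equal $w$ on $j=0$ and zero elsewhere, and put $x=Z+W$. Then $\sigma_ux(u,0)\ge0$, so the first sum in \eqref{gap} vanishes. Also $\Delta=0$ for $\xi\notin2U$. For $\xi\in2U$ write $\Delta=\zeta\cdot(G-t)$, where $|t|=|FW|/\lambda\le G/2$. The corresponding term is
\[
\lambda^2\big(|G-t|-\re(G-t)\big)\le\lambda^2|t|^2/G .
\]
These terms sum to at most $\|W\|^2/G\le\eta$.

\emph{Decoding.} It follows that \eqref{gap} is at most $2\eta$ for every $\eta$-minimizer $x$. Hence the part of $x$ on $j\ne0$ has $\ell_1$ norm at most $4\eta$, the part of $\Delta$ on $\xi\notin2U$ has $\ell_1$ norm at most $4\eta/\lambda$, and $\sigma_u\re x(u,0)\ge-\eta$ for all $u$.

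Let $x^0=(x-Z)(\cdot,0)$. This part of $x-Z$ contributes $(Fx^0)_\xi/\sqrt k$ to the coefficient at $(\xi,\theta)$. For $\xi\notin2U$ we have $F_T(x-Z)=-\Delta$. Choosing one $\theta\in T_\xi$ for each such $\xi$, we see that $Fx^0$ has norm at most
\[
\eta'=4\sqrt k\,(1+1/\lambda)\eta
\]
outside $2U$. The projection of $\re x^0$ onto $V$ is therefore within $\eta'$ of $\re x^0$. It violates the bounds of Lemma \ref{lem:box} by at most $\eta+\eta'$. That lemma gives an $\eps$-feasible point for $\eta=\eps/(NM)^{O(1)}$.
\end{proof}

\begin{cor}
Solving a system of size at most $s$ reduces, in randomized nearly linear time, to one instance of
\[
\min\{\|x\|_1+\|x'\|_1:\ x+F^*x'=f,\ \ x,x'\in\mathbb C^N\}
\]
with $N=O(s\log^{12}s)$, solved to accuracy $\eps/(sM)^{O(1)}$.
\end{cor}
\begin{proof}
Take $\alpha=\lambda=1$ and $f=F^*b$ in Theorem \ref{thm:random}.
\end{proof}

\section{Upper Bounds}\label{sec:up}
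In this section we scale \eqref{BPDN} so that $\lambda=1$.

\subsection{The converse reduction}
A \emph{circuit} of size $S$ for a real matrix $A$ is a list of $S$ values. It begins with the entries of $x$. Each later value is a linear combination of at most two earlier ones, and the entries of $Ax$ occupy distinct places in the list. The circuit has \emph{gain} at most $\Gamma\ge2$ if two conditions hold. Its coefficients have modulus at most $\Gamma$, and errors of modulus at most $1$ in all inputs and operations change no value by more than $\Gamma$. After real and imaginary parts are separated, the fast Fourier transform gives a circuit for $F_T$ of size $O(N\log N)$ and gain $N^{O(1)}$. For arbitrary $N$ one uses Bluestein's method \cite{Bl}.

The polyhedral description of a square used below is of the kind found in \cite{BN,Ya}.

\begin{lem}\label{lem:lp}
Let $A$ have a circuit of size $S$ and gain at most $\Gamma$, let $\|b\|\le\Gamma$, and put $\Xi=S\Gamma/\eps$. There is an explicit linear program over a box, with $O(S\log\Xi)$ variables, rows and nonzeros, that has the following properties. Its data and the reciprocals of its box widths are bounded by $\Xi^{O(1)}$. For some $\delta=\Xi^{-O(1)}$, any point of the box that violates the rows and exceeds the optimal cost by at most $\delta$ yields an $\eps$-minimizer of \eqref{BPDN}. Apart from the equations of the circuit, each row involves only one circuit value and variables private to that value.
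\end{lem}
\begin{proof}
A minimizer has $\|x\|_1\le\Gamma^2/2$, so its circuit values lie in $[-\Gamma^3,\Gamma^3]$. Take the values as variables in this range, and impose the circuit equations. For each input, add a variable in $[0,\Gamma^3]$ that has cost one and is at least $|x_u|$. For each output $y_i$, add variables $t_j\in[0,2^{-j}]$, $0\le j\le J$, with
\[
t_0\ge\frac{|y_i-b_i|}{2\Gamma^3},\qquad t_{j+1}\ge|t_j-2^{-j-1}|,
\]
and the cost $2\Gamma^6\sum_{j<J}(2^{-j}t_j-4^{-j-1})$. We have
\[
t_j^2\le t_{j+1}^2+2^{-j}t_j-4^{-j-1},
\]
with equality when the constraint on $t_{j+1}$ is tight. Tight choices show that the optimal cost is at most $\min\Phi$. At a point with violations at most $\delta$, the outputs are within $\Gamma\delta$ of $Ax$. Summing the inequalities shows that $\Phi(x)$ exceeds the cost by at most $(S\Gamma)^{O(1)}(J\delta+4^{-J})$. Take $J=O(\log\Xi)$ large enough and $\delta$ small enough.
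\end{proof}

\begin{thm}\label{thm:equiv}
For each $\gamma\ge1$ the following statements are equivalent.
\begin{enumerate}
\item Systems of size at most $s$ can be solved in $s^\gamma\polylog(sM/\eps)$ operations.
\item For matrices given by circuits of size $S$ and gain at most $\Gamma$, with $\|b\|\le\Gamma$, an $\eps$-minimizer of \eqref{BPDN} can be found in $S^\gamma\polylog(S\Gamma/\eps)$ operations.
\item For $A=F_T$ with $N$ a power of two, an $\eps$-minimizer of \eqref{BPDN} can be found in $N^\gamma\polylog(N(2+\|b\|)/\eps)$ operations.
\end{enumerate}
\end{thm}
\begin{proof}
The fast Fourier transform shows that 2 implies 3. Theorem \ref{thm:all} shows that 3 implies 1.

Assume 1, and take the program of Lemma \ref{lem:lp}. Rescale its box to a cube, and add a row that bounds the cost by a threshold. Round the coefficients to $O(\log\Xi)$ binary places, so that no row changes by more than $\delta/4$ on the cube. Relax each row by $\delta/4$ and clear the common denominator. This gives a system of size $O(S\log^2\Xi)$ with $\log M=O(\log\Xi)$. It is feasible whenever the threshold is at least the optimal cost. Solve it to accuracy $\delta/4$, and bisect on the threshold to within $\delta/4$. After $O(\log\Xi)$ calls we have a point to which Lemma \ref{lem:lp} applies.
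\end{proof}

\subsection{Few frequency bands}
The hard sets consist of many intervals. We now show that sets with few intervals are easy. We use the following result \cite[Theorem 1.4]{DGLSY}; see also \cite{DLY}.

Consider a linear program with $m'$ variables, equality constraints of full row rank, and a box of diameter $R_0$. Suppose that some feasible point has distance at least $r_0$ from every face of the box. Join two rows when they share a variable, and suppose that a tree decomposition of width $\tau$ of this graph is given. Then, with high probability, one can find a feasible point whose cost exceeds the optimum by at most $\eps'R_0$ times the norm of the cost vector. The time is $m'\tau^2\log(R_0/(\eps'r_0))$, up to polylogarithmic factors.

\begin{thm}\label{thm:bands}
Let the symmetric set $T\subseteq\Z_N$ be a union of $\beta$ cyclic intervals. For every $b$, a randomized algorithm finds an $\eps$-minimizer of \eqref{BPDN} with $A=F_T$, with high probability, in $N\beta^3\polylog(N(2+\|b\|)/\eps)$ operations.
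\end{thm}
\begin{proof}
Replacing $(F_T,b)$ by $(P_T,\re F_T^*b)$ changes $\Phi$ by a constant. Put $\omega_u=\e(u/N)$. The diagonal of $P_T$ is $|T|/N$. For $u\ne u'$, summing geometric series gives
\[
P_T(u,u')=\frac1N\sum_{j=1}^{2\beta}\pm\,\omega_u^{k_j}\,\frac1{\omega_{u'}-\omega_u}\,\omega_{u'}^{1-k_j},
\]
where the $k_j$ are the ends of the intervals, written as half-open intervals.

We use the multipole expansion \cite{GR}. Divide the circle into $4,8,16,\dots$ equal arcs, until distinct sites $\omega_u$ never lie in equal or adjacent arcs. Assign each ordered pair of distinct sites to its pair of arcs at the first level where these arcs are neither equal nor adjacent. Two such arcs lie in a run of at most four consecutive arcs. Expand $1/(\omega_{u'}-\omega_u)$ about the midpoint of the source arc. The series is geometric with ratio at most $1/2$, so $h=O(\log(N(2+\|b\|)/\eps))$ terms give any required inverse polynomial error. This error is harmless, because $\eps$-minimizers for both the exact and the approximate matrix satisfy $\|x\|_1\le\|b\|^2/2+1$.

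Each term is the product of a function of $u'$ and a function of $u$. Both can be normalized to have modulus $O(N)$. Apply the term by a running sum along the source arc, copy the result from site to site along the run, and add its multiples at the target sites. A site lies in $O(\log N)$ runs. We obtain a circuit of polynomial gain with $O(\beta h\log N)$ values at each site, whose equations link only equal or neighboring sites.

Apply Lemma \ref{lem:lp}, and convert inequalities to equations with bounded slacks. To each row add the difference of two private nonnegative variables with upper bound $\Xi^{O(1)}$ and cost $\Xi^{O(1)}$. The rows now have full rank. Placing all other variables at the middle of their ranges gives a feasible point with $r_0\ge\Xi^{-O(1)}$. The original cost is bounded by $\Xi^{O(1)}$ on the box. So, for a large enough penalty, a point within $\delta$ of the new optimum violates the original rows, and exceeds the original optimum, by at most $\delta$.

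There are $\beta\polylog\Xi$ rows and variables at each site. Rows that share a variable belong to sites at cyclic distance at most two. Folding the cycle gives a path decomposition of width $\beta\polylog\Xi$. The cited theorem completes the proof.
\end{proof}

For $\beta=1$ this covers $\ell_1$-regularized super-resolution on a one-dimensional grid \cite{CFG}, with no separation assumption on the spikes.

\section{Conclusion}\label{sec:con}
At high accuracy and up to polylogarithmic factors, Fourier measurements give the hardest instances of $\ell_1$-regularized least squares among all operators with a stable fast circuit. A subquadratic solver for them would give a subquadratic solver for bounded sparse linear programs. The same holds for the decomposition into spikes and sines, and for a single proximal step in a circulant metric. The fast proximal step for identity minus rank one therefore extends to all metrics with a fast inverse only if sparse linear programming takes nearly linear time.

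We made no attempt to reduce the logarithmic factors, and we report no numerical experiments. Two questions remain open. The first is the worst-case complexity of \eqref{BPDN} for a uniformly random set of frequencies, where outliers cannot switch measurements off. The second is the correct power of $\beta$ in Theorem \ref{thm:bands}.

\end{document}
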